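\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Eb}{{\mathbf{E}}}
\newcommand{\Rb}{{\mathbb{R}}}
\newcommand{\Sn}{{\mathsf{S}}}
\newcommand{\Cs}{{\mathsf{C}}}
\newcommand{\Ac}{{\mathcal{A}}}
\newcommand{\Nc}{{\mathcal{N}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]

\begin{document}
\title{Non-normal Laws for which the Central Limit Theorem is Exact at Isolated Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F_n$ be the distribution function of the standardized sum of $n$ independent copies of $X$. For every $t>0$ we construct a non-normal $X$, with any prescribed finite number of moments, such that $F_n(x)=\Phi(x)$ at $x=-t,0,t$ for \emph{every} $n\geq1$. Hence the normal confidence interval for a mean with known variance can be exact at a given level for all sample sizes without the population being normal. The law has a density apart from one small atom.

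Its tail exponent may be any Dirichlet eigenvalue of a Hermite operator on $[0,t]$ that is not an even integer. Under Cram\'er's condition we prove a converse: two or more points can have a better convergence exponent than the whole line only if they are zeros of one solution of a Hermite equation. Within that class, exactness at almost any three points forces normality.
\end{abstract}

\section{Introduction} \label{intro}
A test or a confidence interval uses the central limit theorem at one or two quantiles only. The error that matters there is the error at those points, and it may be much smaller than the largest error on the line. This paper asks how much smaller it can be.

Let $X,X_1,X_2,\ldots$ be independent and identically distributed, with
\begin{equation} \label{eq:mom}
 \Eb X=0,\qquad \Eb X^2=1 .
\end{equation}
Write $F_n$ for the distribution function of $n^{-1/2}\sum_{j=1}^nX_j$, and put $D_n=F_n-\Phi$, where $\Phi$ is the distribution function of a standard normal variable $Z$. The characteristic function $f$ of $X$ satisfies Cram\'er's condition if
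\begin{equation} \label{eq:cramer}
 \limsup_{|\xi|\to\infty}|f(\xi)|<1 .
\end{equation}

If $\rho=\Eb|X|^3<\infty$, then $|D_n(x)|\leq C\rho\,n^{-1/2}$ by \cite{Ber41} and \cite{Ess45}, and \cite{Nag65} gained the factor $(1+|x|^3)^{-1}$. Nikulin \cite{Nik10} computed a version in which the constant decreases with $|x|$. He applied it to confidence intervals and, following \cite{Hal83}, stressed the statistical interest of the rate at isolated points.

Lower bounds at isolated points were studied by Hall \cite{Hal83}. He proved that the rate on $\{\pm1.645\}$ equals the uniform rate up to terms of order $n^{-1/2}$, whereas the rate on $\{\pm2.326\}$ can be faster. Hall and Wightwick \cite{HalWig86} characterized the pairs that determine the rate in this sense, and showed that four points always do. Student's statistic was treated in \cite{HalWan04}. A comparison up to terms of order $n^{-1/2}$ carries no information when $\rho<\infty$, so it leaves open whether the error at $\pm t$ can vanish altogether.

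There is a reason to expect that it cannot. Suppose that (\ref{eq:cramer}) holds, all moments are finite, and $t$ is not a zero of a Hermite polynomial. Then the first nonzero cumulant of order at least three is visible in the Edgeworth expansion of $D_n(t)$, so $D_n(t)\equiv0$ forces normality.

We show that this conclusion fails for every $t$ if only finitely many moments are required. We also identify the spectral condition responsible for the failure.

\section{Main Results} \label{sec:main}
For $\re s>0$ put
\[
 \Sn_s(x)=\int_0^\infty v^{s-1}e^{-v^2/2}\sin(xv)\,dv,\qquad
 \Cs_s(x)=\int_0^\infty v^{s-1}e^{-v^2/2}\cos(xv)\,dv .
\]
Integration by parts shows that these are an odd and an even solution of the Hermite equation
\begin{equation} \label{eq:herm}
 y''+xy'+sy=0 .
\end{equation}
They are linearly independent, since $\Sn_s'(0)\Cs_s(0)\neq0$. For $t>0$ let
\[
 \Sigma(t)=\{s>2:\ \Sn_s(t)=0\}.
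\]
By Lemma~\ref{lm:spec}, this set is a sequence $\alpha_1(t)<\alpha_2(t)<\cdots$ tending to infinity, and infinitely many of its terms are not even integers.

Define the \emph{order} of the law of $X$ as
\[
 \alpha=\sup\{b\geq2:\ \Eb|X|^b<\infty \text{ and } \Eb X^k=\Eb Z^k \text{ for all integers } 1\leq k\leq b\}.
\]
It is finite unless $X$ is normal.

\begin{thm} \label{th:exact}
Let $t>0$, and let $\alpha\in\Sigma(t)$ not be an even integer. There is a law of order $\alpha$, satisfying (\ref{eq:mom}) and (\ref{eq:cramer}), such that
\begin{equation} \label{eq:exact}
 F_n(x)=\Phi(x)\qquad\text{for } x\in\{-t,0,t\}\text{ and all } n\geq1 .
\end{equation}
It consists of one atom, located to the right of $t$, and a continuous positive density asymptotic to $c|x|^{-\alpha-1}$ as $|x|\to\infty$, with $c>0$. It may be taken arbitrarily close to the normal law in total variation. For some $c'\neq0$,
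\begin{equation} \label{eq:profile}
 n^{\alpha/2-1}D_n(x)\longrightarrow c'\,\Sn_\alpha(x)\qquad\text{uniformly in } x\in\Rb .
\end{equation}
\end{thm}

For the converse, define the convergence exponent on a set $T\subset\Rb$ by
\[
 \gamma(T)=\sup\{\gamma:\ \sup_{x\in T}|D_n(x)|=O(n^{-\gamma})\}.
\]

\begin{thm} \label{th:rate}
Let $X$ be non-normal, of order $\alpha$, and satisfy (\ref{eq:mom}) and (\ref{eq:cramer}). Then $\gamma(\Rb)=\alpha/2-1$. If $T$ has at least two points and $\gamma(T)>\gamma(\Rb)$, then $\alpha>2$, and equation (\ref{eq:herm}) with $s=\alpha$ has a nonzero solution vanishing on $T$.
\end{thm}

For a symmetric pair and a non-integer order, the two theorems leave only two possibilities: either no power of $n$ can be gained, or the whole error can be removed.

\begin{corollary} \label{co:pair}
Let $t>0$, and let $\alpha>2$ not be an integer. For laws of order $\alpha$ satisfying (\ref{eq:mom}) and (\ref{eq:cramer}), the following are equivalent:
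\begin{enumerate}
\item[(i)] some such law has $\gamma(\{-t,t\})>\gamma(\Rb)$;
\item[(ii)] some such law has $D_n(-t)=D_n(t)=0$ for all $n\geq1$;
\item[(iii)] $\alpha\in\Sigma(t)$.
\end{enumerate}
\end{corollary}

\begin{corollary} \label{co:triple}
Fix $x_1\neq x_2$. For all but countably many $x_3$, the set $T=\{x_1,x_2,x_3\}$ has $\gamma(T)=\gamma(\Rb)$ for every law satisfying (\ref{eq:mom}) and (\ref{eq:cramer}). In particular, the only such law with $F_n=\Phi$ on $T$ for all $n$ is the normal law.
\end{corollary}

The law in Theorem~\ref{th:exact} is built from its characteristic function in three steps.
\begin{enumerate}
\item[A1)] \texttt{Free boundary} (Lemma~\ref{lm:stefan}). Near the origin, the graph of $f$ is obtained from the moving boundary of a Stefan problem. Green's formula then makes the error at $\pm t$ exponentially small. The normal law corresponds to the self-similar solution, and each $\alpha\in\Sigma(t)$ gives other solutions approaching it.
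\item[A2)] \texttt{Positivity} (Lemma~\ref{lm:pos}). After truncation, a high power of this function is a characteristic function with compact support.
\item[A3)] \texttt{Correction} (Lemma~\ref{lm:corr}). The remaining errors are cancelled outside that support, with a separate frequency band for each equation in (\ref{eq:exact}).
\end{enumerate}

Table~\ref{tb:one} gives the first element of $\Sigma(t)$ at the usual levels. It is the least positive zero of the Kummer function $s\mapsto{}_1F_1(1-s/2;3/2;t^2/2)$. These rounded values are not used in the proofs.

\begin{table}[ht]
\caption{The first tail exponent, and the uniform convergence exponent of the corresponding law in Theorem~\ref{th:exact}.} \label{tb:one}
\begin{center}
\begin{tabular}{c|c|cc}
 $t$ & $2\Phi(t)-1$ & $\alpha_1(t)$ & $\gamma(\Rb)$ \\
\hline
 1.645 & 0.90 & 4.34 & 1.17 \\
 1.960 & 0.95 & 3.34 & 0.67 \\
 2.326 & 0.98 & 2.70 & 0.35 \\
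 2.576 & 0.99 & 2.44 & 0.22 \\
\end{tabular}
\end{center}
\end{table}

\begin{remark}
The value of $\gamma(\Rb)$ goes back to Ibragimov \cite{Ibr66}, \cite{Ibr67}. For $\alpha<3$, Theorem~\ref{th:rate} overlaps with \cite{Hal83} and \cite{HalWig86}, which compare the rates themselves and not only their exponents. Its contribution is to cover all orders.
\end{remark}

\section{Proofs} \label{sec:proofs}
The letters $c,C$ denote positive constants that may change from line to line, and $\varphi=\Phi'$. We fix a smooth even function $\omega$ with $0\leq\omega\leq1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

\begin{lemma} \label{lm:spec} (\texttt{Spectrum})
The set $\Sigma(t)$ is a sequence tending to infinity, and infinitely many of its terms are not even integers.
\end{lemma}
\textit{Proof:} The substitution $y=e^{-x^2/4}u$ turns (\ref{eq:herm}) into $-u''+(x^2/4+1/2)u=su$. The Dirichlet eigenvalues of this equation on $[0,t]$ exceed $2$, by Sturm comparison with $\Sn_2(x)=\pi x\varphi(x)$. Hence they form the set $\Sigma(t)$. The classical eigenvalue asymptotics \cite[Ch.~2]{PosTru87} give
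\[
 \alpha_k(t)=(\pi k/t)^2+t^2/12+1/2+o(1).
\]
For an even integer $s$, the function $\Sn_s/\varphi$ is a multiple of a Hermite polynomial. If all large $\alpha_k(t)$ were even integers, $t$ would therefore be algebraic. The limit $2\pi^2/t^2$ of their second differences would also be an integer, which contradicts the transcendence of $\pi$. $\blacksquare$

\subsection{Low frequencies}
Fix $t>0$, $\alpha\in\Sigma(t)$ and an integer $K>2\alpha$. Put $\beta=\alpha-2$.

\begin{lemma} \label{lm:stefan} (\texttt{Free boundary})
There is $\beta'\in(\beta,2\beta)$ such that the following holds with $\alpha'=2+\beta'$. For every sufficiently small $\varepsilon\neq0$, of either sign, there are $\xi_0\in(0,1)$ and a real function $\psi\in C^K(0,\xi_0]$ with $|\psi(\xi)|\leq\xi^2/4$,
\begin{equation} \label{eq:psi}
 \Big|\Big(\xi\frac{d}{d\xi}\Big)^k\big(\psi(\xi)-\varepsilon\xi^\alpha\big)\Big|\leq C\xi^{\alpha'},\qquad 0\leq k\leq K,
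\end{equation}
and, for all $n\geq1$,
\begin{equation} \label{eq:local}
 \Big|\frac1\pi\int_0^{\xi_0}e^{n(\psi(\xi)-\xi^2/2)}\sin(t\sqrt n\,\xi)\frac{d\xi}{\xi}-\Big(\Phi(t)-\frac12\Big)\Big|\leq Ce^{-cn}.
\end{equation}
\end{lemma}
\textit{Proof:} Consider the following system for $Y(x,\tau)$, $0\leq x\leq t$, and $p(\tau)$, $q(\tau)$:
\begin{subequations} \label{eq:sys}
\begin{gather}
 Y_\tau=Y_{xx}-p\,(xY)_x,\qquad \dot q=q(q^2-p);\\
 Y(0,\tau)=V(0)q,\qquad Y(t,\tau)=0,\qquad Y_x(t,\tau)=-p,
\end{gather}
\end{subequations}
where $V(x)=e^{x^2/2}\int_x^te^{-z^2/2}dz$. This is a one-phase Stefan problem in coordinates that fix the moving boundary. Since $V'=xV-1$, the triple $(Y,q,p)=(V,1,1)$ is stationary. Integral transforms have long been used to turn Stefan problems into integral equations, see \cite{EvaIsaMac50}. We use that connection in the opposite direction.

\smallskip
\emph{Step 1: a decaying mode.} We have $\Sn_\alpha=-\Sn_\beta''=x\Sn_\beta'+\beta\Sn_\beta$, so $t\Sn_\beta'(t)=-\beta\Sn_\beta(t)$. A nonzero solution of (\ref{eq:herm}) has no double zero, so $\Sn_\beta(t)\neq0$. Put
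\[
 Y_0(x)=t\,e^{(x^2-t^2)/2}\,\frac{\Sn_\beta(x)}{\Sn_\beta(t)},\qquad \mathcal Ly=y''-(xy)'+\beta y .
\]
Equation (\ref{eq:herm}), and repeated differentiation of $V'=xV-1$, give
\begin{align*}
 \mathcal LY_0&=0, & Y_0(0)&=0, & Y_0(t)&=t, & Y_0'(t)&=t^2-\beta;\\
 \mathcal LV''&=\alpha V'', & V''(0)&=V(0), & V''(t)&=-t, & V'''(t)&=-2-t^2 .
\end{align*}
Thus $Y_1=V''+Y_0$ satisfies
\[
 -\beta Y_1=Y_1''-(xY_1)'-\alpha V'',\qquad Y_1(0)=V(0),\quad Y_1(t)=0,\quad Y_1'(t)=-\alpha .
\]
Together with $-\beta=2-\alpha$, this says that $e^{-\beta\tau}(Y_1,1,\alpha)$ solves the linearization of (\ref{eq:sys}) at $(V,1,1)$.

\smallskip
\emph{Step 2: a nonlinear solution.} Put $Q=Y-qV$. Then (\ref{eq:sys}) is equivalent to $Q(0,\tau)=Q(t,\tau)=0$, $p=q-Q_x(t,\tau)$ and
\begin{equation} \label{eq:Q}
 Q_\tau=Q_{xx}-p\,(xQ)_x+q(1-p)V''-q(q^2-p)V,\qquad \dot q=q(q^2-p).
\end{equation}
Let $E=L^2(0,t)\times\Rb$, and let $\Ac_0(Q,u)=(Q'',-u)$ with Dirichlet conditions. Let $E_1$ be the domain of $(-\Ac_0)^{7/8}$. In this space the sine coefficients of $Q$ satisfy $\sum k^{7/2}Q_k^2<\infty$, hence $\sum k|Q_k|<\infty$. So $E_1$ embeds continuously in $C^1[0,t]\times\Rb$. For $U=(Q,q-1)$, equation (\ref{eq:Q}) therefore reads
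\[
 \dot U=\Ac U+\Nc(U).
\]
Here $\Ac-\Ac_0:E_1\to E$ is bounded and linear, and $\Nc:E_1\to E$ is a continuous polynomial map without constant or linear terms. By Step 1, $U_1=(Y_1-V,1)$ satisfies $\Ac U_1=-\beta U_1$.

We use the following standard facts about such perturbations \cite[Sections 1.3--1.5]{Hen81}. The operator $\Ac$ has the same domain as $\Ac_0$ and has compact resolvent. It generates an analytic semigroup with $\|e^{\tau\Ac}\|_{E\to E_1}\leq C\tau^{-7/8}$ for $0<\tau\leq1$. Each right half-plane contains finitely many eigenvalues, and the growth rate of the semigroup on a spectral subspace is the spectral bound there.

Choose $\beta'\in(\beta,2\beta)$ so that the line $\re z=-\beta'$ misses the spectrum. Let $P$ be the spectral projection for $\re z>-\beta'$; it is real and has finite rank. Put $G(\tau)=e^{\tau\Ac}(I-P)$ for $\tau>0$, and $G(\tau)=-e^{\tau\Ac}P$ for $\tau<0$. Then
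\begin{equation} \label{eq:green}
 \int_\Rb e^{\beta'\tau}\|G(\tau)\|_{E\to E_1}\,d\tau<\infty .
\end{equation}
Let $\chi$ be smooth, equal to $0$ for $\tau\leq0$ and to $1$ for $\tau\geq1$. Following the Lyapunov--Perron method, consider
\[
 R=G*\big[\chi\,\Nc(\varepsilon e^{-\beta\tau}U_1+R)\big]
\]
for $R\in C^K(\Rb;E_1)$, with the norm $\max_{k\leq K}\sup_\tau e^{\beta'\tau}\|R^{(k)}(\tau)\|_{E_1}$. Convolution commutes with differentiation, and $\beta<\beta'<2\beta$. By (\ref{eq:green}), on the ball of radius $|\varepsilon|$ the right side has norm at most $C\varepsilon^2$ and Lipschitz constant at most $C|\varepsilon|$. So it has a fixed point for small $\varepsilon$.

For $\tau>1$, the function $U=\varepsilon e^{-\beta\tau}U_1+R$ is a mild solution of (\ref{eq:Q}). Its forcing term $\Nc(U)$ is continuously differentiable, so $U(\tau)$ lies in the domain of $\Ac$ and the equation holds in $E$ \cite[Section 3.2]{Hen81}. Moreover $Y$ is bounded, and
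\begin{equation} \label{eq:pq}
 q=1+\varepsilon e^{-\beta\tau}+O(e^{-\beta'\tau}),\qquad p=1+O(e^{-\beta\tau}),
\end{equation}
with the same bounds for the first $K$ derivatives of the remainders.

\smallskip
\emph{Step 3: the function $\psi$.} For large $\tau$ define
\[
 \xi=\exp\Big\{-\tau+\int_\tau^\infty(p-1)\Big\},\qquad w=\frac\xi q,\qquad \psi(\xi)=\frac{\xi^2-w^2}{2}.
\]
Then $\dot\xi=-p\xi$, $\dot w=-q\xi$ and $w\dot w=-\xi^2$. Also $\psi=\xi^2(1-q^{-2})/2$, $\xi^\beta=e^{-\beta\tau}(1+O(e^{-\beta\tau}))$ and $\xi\,d/d\xi=-p^{-1}d/d\tau$. So (\ref{eq:pq}) gives (\ref{eq:psi}). Choose $\tau_0>1$ such that $p,q\geq1/2$, $\xi<1$ and $|\psi|\leq\xi^2/4$ for $\tau\geq\tau_0$. Put $\xi_0=\xi(\tau_0)$ and $w_0=w(\tau_0)$.

The function $\Psi(x,\tau)=e^{-nw^2/2}\sin(x\sqrt n\,\xi)$ solves the adjoint equation $\Psi_\tau=-\Psi_{xx}-px\Psi_x$. Hence, by (\ref{eq:sys}),
\[
 \frac{d}{d\tau}\int_0^tY\Psi\,dx=\big[Y_x\Psi-Y\Psi_x-pxY\Psi\big]_0^t
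 =\frac{\dot\xi}{\xi}\Psi(t,\tau)-V(0)\sqrt n\,\dot w\,e^{-nw^2/2}.
\]
Since $\Psi\to0$ uniformly as $\tau\to\infty$, integration over $[\tau_0,\infty)$ gives
\[
 \int_0^{\xi_0}e^{-nw^2/2}\sin(t\sqrt n\,\xi)\frac{d\xi}{\xi}
 =V(0)\int_0^{w_0\sqrt n}e^{-v^2/2}dv+\int_0^t(Y\Psi)(x,\tau_0)\,dx .
\]
The right side is $V(0)\sqrt{\pi/2}+O(e^{-nw_0^2/2})$, and $V(0)\sqrt{\pi/2}=\pi(\Phi(t)-1/2)$. This proves (\ref{eq:local}). $\blacksquare$

\medskip
Now suppose that $\alpha$ is not an even integer. Fix $\varepsilon$ in Lemma~\ref{lm:stefan} with $\varepsilon\sin(\pi\alpha/2)<0$, and set $\psi(0)=0$. For integers $N\geq1$ put
\[
 g(\xi)=\omega(3\xi/\xi_0)\,e^{\psi(|\xi|)-\xi^2/2},\qquad g_N(v)=g(v/\sqrt N)^N,
\]
where $g=0$ outside $[-\xi_0,\xi_0]$. Thus $g_N(v)=0$ for $|v|\geq\sqrt N$.

\begin{lemma} \label{lm:pos} (\texttt{Positivity})
For large $N$, $g_N$ is the characteristic function of an even density $u_N$ satisfying (\ref{eq:mom}), and
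\begin{subequations}
\begin{gather}
 \label{eq:dens}
 u_N(x)=\varphi(x)+\frac{\varepsilon}{\pi}N^{-\beta/2}\Cs_{\alpha+1}(x)+O\big(N^{-\beta'/2}(1+|x|)^{-\alpha'-1}\big);\\
 \label{eq:lower}
 u_N(x)\geq cN^{-\beta/2}(1+|x|)^{-\alpha-1}.
\end{gather}
\end{subequations}
The distribution functions $F_{n,N}$ of its standardized sums satisfy
\begin{equation} \label{eq:expo}
 |F_{n,N}(x)-\Phi(x)|\leq Ce^{-cNn},\qquad x\in\{-t,0,t\},\quad n\geq1 .
\end{equation}
The constants do not depend on $N$, $n$ or $x$.
\end{lemma}
\textit{Proof:} Write $g_N(v)=e^{-v^2/2}(1+\varepsilon N^{-\beta/2}|v|^\alpha)+r_N(v)$. We claim that for $N\geq5K$,
\begin{equation} \label{eq:rN}
 |r_N^{(k)}(v)|\leq CN^{-\beta'/2}|v|^{\alpha'-k}e^{-v^2/8},\qquad v\neq0,\quad 0\leq k\leq K .
\end{equation}
For $0<v\leq\xi_0\sqrt N/3$ put $\Theta=N\psi(v/\sqrt N)$, so that
\[
 e^{v^2/2}r_N=(\Theta-\varepsilon N^{-\beta/2}v^\alpha)+(e^\Theta-1-\Theta).
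\]
Apply $(v\,d/dv)^k$. By (\ref{eq:psi}), the first bracket contributes $O(N^{-\beta'/2}v^{\alpha'})$. We also have $|\Theta|\leq v^2/4$ and $|(v\,d/dv)^l\Theta|\leq Cv^2(v/\sqrt N)^\beta$ for $l\leq K$. So the second bracket contributes at most
\[
 Cv^4(v/\sqrt N)^{2\beta}(1+v^2)^Ke^{v^2/4}\leq CN^{-\beta'/2}v^{\alpha'}(1+v^2)^{K+1}e^{v^2/4}.
\]
This proves (\ref{eq:rN}) in that range. For $v\geq\xi_0\sqrt N/3$, each term in the definition of $r_N$ has derivatives $O(N^Ke^{-v^2/5})$ up to order $K$. Since $N\leq Cv^2$ there, (\ref{eq:rN}) follows again.

To invert the Fourier transform of $r_N$ at $|x|\geq1$, split it as $\omega(xv)r_N(v)+(1-\omega(xv))r_N(v)$. Bound the first part directly, and integrate the second by parts $K$ times. Since $K>\alpha'+1$, each part gives $O(N^{-\beta'/2}|x|^{-\alpha'-1})$. For $|x|\leq1$ a direct bound suffices. This proves (\ref{eq:dens}) for the inverse transform $u_N$ of $g_N$.

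The classical endpoint formula for Fourier integrals \cite[Section 2.8]{Erd56} gives
\begin{equation} \label{eq:tail}
 \Cs_{\alpha+1}(x)\sim-\Gamma(\alpha+1)\sin(\pi\alpha/2)\,|x|^{-\alpha-1},\qquad |x|\to\infty .
\end{equation}
By the choice of sign of $\varepsilon$, outside a fixed interval the second term of (\ref{eq:dens}) is positive and dominates the third. On that interval $\varphi$ dominates both when $N$ is large. This gives (\ref{eq:lower}). Since $g_N(v)=1-v^2/2+o(v^2)$, the function $u_N$ is a probability density satisfying (\ref{eq:mom}).

Finally, by Fourier inversion,
\[
 F_{n,N}(t)-\frac12=\frac1\pi\int_0^{\xi_0}g(\xi)^{nN}\sin(t\sqrt{nN}\,\xi)\frac{d\xi}{\xi}.
\]
Removing the factor $\omega$ from $g$ changes this by $O(e^{-nN\xi_0^2/36})$. So (\ref{eq:local}) gives (\ref{eq:expo}) at $t$, and symmetry gives it at $-t$ and $0$. $\blacksquare$

\subsection{High frequencies}
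The next lemma applies to an arbitrary finite set of points. We write $\hat\nu(\xi)=\int e^{i\xi y}\nu(dy)$.

\begin{lemma} \label{lm:corr} (\texttt{Correction})
Let $T\subset\Rb$ be finite and nonempty, let $m\geq3$ be an integer, and put $B=m+5$. There are $a>\max_{x\in T}|x|$ and $c_0,C,L_0>0$ with the following property. For any $L\geq L_0$ and any real numbers $d(n,x)$ with $|d(n,x)|\leq c_0n^{-B}$, there is a real signed measure $\nu=\delta_a+h(y)\,dy$ such that
\begin{equation} \label{eq:target}
 \nu^{*n}\big((-\infty,x\sqrt n\,]\big)=d(n,x),\qquad x\in T,\quad n\geq1 .
\end{equation}
Moreover $h$ is continuous, $|h(y)|\leq CL(1+|y|)^{-m}$, $|\hat\nu|\leq1$, and $\hat\nu=0$ on $[-L,L]$.
\end{lemma}
\textit{Proof:} \emph{Step 1: the atom.} List the pairs $(n,x)$ as $(n_k,x_k)$, $k\geq1$, with $n_k=\lceil k/|T|\rceil$. Put $z_k=n_ka-x_k\sqrt{n_k}$. We take $a\in[a_0,a_0+1]$, where $a_0=1+2\max_T|x|$, so that $n_ka/2\leq z_k\leq3n_ka/2$. We claim that $a$ and $c$ can be chosen so that
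\begin{equation} \label{eq:sep}
 |z_j-z_k|\geq cj^{-2}\qquad\text{for all } j\neq k .
\end{equation}
It suffices to treat $j<k$. For small $c$ the bound is automatic when $n_k=n_j$ or $n_k>4n_j$. For any other pair, it fails on a set of $a$ of measure at most $2cj^{-2}/(n_k-n_j)$. These measures add up to at most $Cc\sum_jj^{-2}\log(2j)$, which is less than $1$ for small $c$.

\smallskip
\emph{Step 2: a family of measures.} Consider the disjoint intervals $I_j=[2Lj^4,\,2Lj^4+Lj^3]$, and put
\[
 \omega_j(\xi)=\omega\Big(\frac{4(\xi-2Lj^4)}{Lj^3}-2\Big),\qquad \theta_j(\xi)=\omega_j(\xi)\cos(z_j\xi).
\]
These functions are supported in $I_j$, and $|\theta_j^{(l)}|\leq C_lj^l$. Let $\eta>0$ be small, with $\lambda:=\eta+1/L\leq1$. Let $\sigma=(\sigma_j)$ range over the cube $|\sigma_j|\leq\eta j^{-B}$. All constants below are independent of $L,\eta,\sigma,j,k$. For $\xi\geq0$ define
\begin{align*}
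 \hat\nu(\xi)&=\big(1-\omega(\xi/L)\big)\exp\Big\{ia\xi+i\sum_j\sigma_j\theta_j(\xi)\Big\}\\
 &=e^{ia\xi}\Big[1-\omega(\xi/L)+\sum_j\big(e^{i\sigma_j\theta_j(\xi)}-1\big)\Big],
\end{align*}
and put $\hat\nu(-\xi)=\overline{\hat\nu(\xi)}$.

The $j$-th term of the last sum and its first $m$ derivatives are $O(j^{m-B})$, on a set of length $2Lj^3$. Its inverse transform is thus $O(Lj^{-2}(1+|y|)^{-m})$. The inverse transform of $\omega(\xi/L)$ is $O(L(1+|y|)^{-m})$. So $\nu$ has all the required properties except possibly (\ref{eq:target}).

The measure $\nu^{*n}$ has total mass zero, and its only atom is at $na$. By the inversion formula, (\ref{eq:target}) is equivalent to the equations
\begin{equation} \label{eq:H}
 H_k(\sigma):=\pi d(n_k,x_k)+e_k+\sum_jJ_{kj}(\sigma_j)=0,\qquad k\geq1,
\end{equation}
where the first integral below is improper:
\begin{align*}
 e_k&=\im\int_0^\infty e^{iLz_k\zeta}\big(1-\omega(\zeta)\big)^{n_k}\frac{d\zeta}{\zeta},\\
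 J_{kj}(u)&=\im\int_{I_j}e^{iz_k\xi}\big(e^{in_ku\theta_j(\xi)}-1\big)\frac{d\xi}{\xi}.
\end{align*}
Since $|J_{kj}(u)|\leq k|u|$, each $H_k$ is continuous on the cube in the product topology.

\smallskip
\emph{Step 3: estimates.} As $\omega$ is smooth and nonnegative, $|\omega'|\leq C\sqrt\omega$. Consider a term in the $l$-th derivative of $(1-\omega)^n$ with $r$ differentiated factors, of which $r_1$ are differentiated once. It is bounded by $Cn^r(1-\omega)^{n-r}\omega^{r_1/2}\leq Cn^{r-r_1/2}$, and $2r-r_1\leq l$. So that derivative is $O(n^{l/2})$. Integrating by parts $2B$ times, we obtain
\begin{equation} \label{eq:ek}
 |e_k|\leq C(L\sqrt k)^{-2B}\leq CL^{-1}k^{-B}.
\end{equation}

Taylor's formula gives
\begin{equation} \label{eq:taylor}
 J_{kj}(u)=n_ku\int_{I_j}\omega_j(\xi)\cos(z_j\xi)\cos(z_k\xi)\frac{d\xi}{\xi}+O(k^2u^2/j).
\end{equation}
If $|z|\geq cj^{-2}$, integration by parts gives $|\int\omega_j(\xi)\cos(z\xi)\,d\xi/\xi|\leq C_M(Lj)^{-M}$ for every $M$. Also $\int\omega_k(\xi)\,d\xi/\xi\geq1/(6k)$. So (\ref{eq:taylor}) and (\ref{eq:sep}) yield
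\begin{subequations}
\begin{gather}
 \label{eq:diag}
 \pm J_{kk}(\pm\eta k^{-B})\geq\eta k^{-B}\Big(\frac{1}{12|T|}-C\lambda\Big);\\
 \label{eq:off}
 |J_{kj}(\sigma_j)|\leq C_M\eta L^{-1}kj^{-M}+C\eta^2k^2j^{-2B-1},\qquad j\neq k .
\end{gather}
\end{subequations}
Take $M$ large. Since $B\geq4$, the sum of (\ref{eq:off}) over $j\geq k^{3/4}$, $j\neq k$, is at most $C\eta\lambda k^{-B}$.

For $j<k^{3/4}$ and $|u|\leq\eta j^{-B}$, we use instead
\[
 J_{kj}'(u)=n_k\re\int\theta_j(\zeta/j)\,e^{i(k/j)\phi(\zeta)}\frac{d\zeta}{\zeta},\qquad
 \phi(\zeta)=\frac{z_k}{k}\zeta+\frac{n_k}{k}\,uj\,\theta_j(\zeta/j).
\]
For small $\eta$ we have $\phi'\geq c$. Every derivative of $\phi$ of positive order is bounded, and every derivative of $\theta_j(\zeta/j)/\zeta$ is $O(1/\zeta)$. Integration by parts therefore gives $|J_{kj}'(u)|\leq C_Mk(j/k)^M$. Hence the sum of $|J_{kj}(\sigma_j)|$ over $j<k^{3/4}$ is at most $C\eta k^{-B-1}$. By (\ref{eq:off}), it is also at most $C\eta\lambda k^2$. Since $\min(k^{-1},\lambda k^{B+2})\leq\lambda^{1/(B+3)}$, we conclude that
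\begin{equation} \label{eq:sum}
 \sum_{j\neq k}|J_{kj}(\sigma_j)|\leq C\eta\lambda^{1/(B+3)}k^{-B}.
\end{equation}

\smallskip
\emph{Step 4: solving the equations.} On the face $\sigma_k=\pm\eta k^{-B}$ of the cube, (\ref{eq:ek}), (\ref{eq:diag}) and (\ref{eq:sum}) give
\[
 \pm k^BH_k(\sigma)\geq\frac{\eta}{12|T|}-C\eta\lambda^{1/(B+3)}-\frac CL-Cc_0 .
\]
Choose $\eta$ small, then $L_0$ large and $c_0$ small, so that the right side is positive. Map the cube into itself by replacing each $\sigma_k$ with the point of $[-\eta k^{-B},\eta k^{-B}]$ nearest to $\sigma_k-H_k(\sigma)$. The cube is convex and compact, so the Schauder--Tychonoff theorem gives a fixed point. By the last inequality, that point lies on no face. Hence it solves (\ref{eq:H}). $\blacksquare$

\subsection{Proofs of the theorems}
Put $\Delta(\xi)=f(\xi)-e^{-\xi^2/2}$. For $y>0$ we use a variant of Hall's leading term \cite{Hal82}:
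\begin{align}
 \Lambda(y,x)&=y^2\big(\Eb\Phi(x-X/y)-\Eb\Phi(x-Z/y)\big)\notag\\
 &=-\frac{y^2}{\pi}\im\int_0^\infty e^{-ixv-v^2/2}\Delta(v/y)\frac{dv}{v}. \label{eq:Lam}
\end{align}

\begin{lemma} \label{lm:lead} (\texttt{Leading term})
Assume (\ref{eq:mom}) and (\ref{eq:cramer}), and put $\Delta_n(v)=n\Delta(v/\sqrt n)$. For every $M\geq1$,
\[
 \sup_x|D_n(x)-\Lambda(\sqrt n,x)|\leq C\int_0^\infty\Big(|\Delta_n(v)|^2+\frac{v^2}{n}|\Delta_n(v)|\Big)e^{-v^2/8}\frac{dv}{v}+O(n^{-M}).
\]
If the order satisfies $2<\alpha<\infty$, the left side is $O(n^{1-\alpha/2-\delta})$ for some $\delta>0$.
\end{lemma}
\textit{Proof:} The function $\Phi+\Lambda(\sqrt n,\cdot)$ has Fourier--Stieltjes transform $e^{-v^2/2}(1+\Delta_n(v))$. Its derivative is bounded uniformly in $n$, because $|\Delta_n(v)|\leq v^2$. By Esseen's smoothing inequality \cite[Ch.~V]{Pet75}, the left side is at most
\[
 C\int_0^{n^M}\big|f(v/\sqrt n)^n-e^{-v^2/2}(1+\Delta_n(v))\big|\frac{dv}{v}+Cn^{-M}.
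\]
Choose $c$ with $|f(\xi)|\leq e^{-\xi^2/4}$ for $|\xi|\leq c$. For $v\leq c\sqrt n$ and $n\geq4$, expand $z^n$ to first order about $z=e^{-v^2/(2n)}$. This bounds the modulus in the integral by $(|\Delta_n|^2+v^2|\Delta_n|/n)e^{-v^2/8}$. The range $v\geq c\sqrt n$ contributes an exponentially small amount, by (\ref{eq:cramer}).

If $\alpha>2$, Taylor's formula and the definition of the order give
\begin{equation} \label{eq:Delta}
 |\Delta(\xi)|\leq C_b|\xi|^b\qquad\text{for all }\xi\text{ and } 0\leq b<\alpha .
\end{equation}
For $b$ close to $\alpha$, the integral in the lemma is then $O(n^{2-b}+n^{-b/2})=O(n^{1-\alpha/2-\delta})$. $\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{th:exact}:} Take $N$ large, and put $r=N^{-\alpha}$. Apply Lemma~\ref{lm:corr} with $T=\{-t,0,t\}$, an integer $m>\alpha+1$, $L=\sqrt N$ and
\[
 d(n,x)=r^{-n}\big(\Phi(x)-F_{n,N}(x)\big).
\]
This is allowed: by (\ref{eq:expo}), $|d(n,x)|\leq C(N^\alpha e^{-cN})^n\leq c_0n^{-B}$ for all $n$ once $N$ is large. Define
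\[
 \mu=u_N(y)\,dy+r\nu .
\]
Since $r|h(y)|\leq CN^{1/2-\alpha}(1+|y|)^{-m}$, inequality (\ref{eq:lower}) shows that $u_N+rh>0$ for large $N$. Near the origin $\hat\mu=g_N$. So $\mu$ is a probability law satisfying (\ref{eq:mom}). It satisfies (\ref{eq:cramer}) because $|\hat\mu(v)|\leq r$ for $|v|\geq\sqrt N$.

Since $g_N\hat\nu\equiv0$, we have $\hat\mu^n=g_N^n+r^n\hat\nu^n$. For $X$ with law $\mu$ and $x\in T$, it follows that
\[
 F_n(x)=F_{n,N}(x)+r^nd(n,x)=\Phi(x),\qquad n\geq1 .
\]

The tail of the density, and convergence to the normal law in total variation as $N\to\infty$, follow from (\ref{eq:dens}), (\ref{eq:tail}) and the bound on $h$. By (\ref{eq:rN}), $\Delta(\xi)\sim\varepsilon N^{-\beta/2}|\xi|^\alpha$ as $\xi\to0$. So the moments of integer order below $\alpha$ are those of $Z$, and the order is $\alpha$. Lemma~\ref{lm:lead} and dominated convergence in (\ref{eq:Lam}) give (\ref{eq:profile}) with $c'=\varepsilon N^{-\beta/2}/\pi$. $\blacksquare$

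\medskip
\textit{Proof of Theorem~\ref{th:rate}:} \emph{The case $\alpha>2$.} Let $0<b<\alpha$. By (\ref{eq:Delta}), $\Lambda(y,x)=O(y^{2-b})$ uniformly in $x$. So Lemma~\ref{lm:lead} gives $\gamma(\Rb)\geq\alpha/2-1$. For $0<\re s<\alpha$ define the analytic functions
\[
 M_1(s)=\int_0^\infty\re\Delta(\xi)\,\xi^{-s-1}d\xi,\qquad M_2(s)=\int_0^\infty\im\Delta(\xi)\,\xi^{-s-1}d\xi .
\]
Call such a function regular if it continues analytically to a neighbourhood of $s=\alpha$. We claim:
\begin{itemize}
\item[($*$)] $M_1$ and $M_2$ are not both regular. If $\alpha$ is not an integer, $M_1$ is not regular.
\end{itemize}
The standard formula for absolute moments gives
\[
 \Eb|X|^s-\Eb|Z|^s=-\frac2\pi\,\Gamma(s+1)\sin(\pi s/2)\,M_1(s)
\]
for $0<s<2$, and hence for $0<\re s<\alpha$. Suppose that $M_1$ is regular. Then so is $\Eb|X|^s$. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Ch.~II]{Wid41}. Therefore $\Eb|X|^{\alpha+\delta}<\infty$ for some $\delta\in(0,1)$. By the definition of the order, $\alpha$ is then an integer and $\Eb X^\alpha\neq\Eb Z^\alpha$. So $\Delta(\xi)$ is a nonzero multiple of $\xi^\alpha$ plus $O(\xi^{\alpha+\delta})$, and $M_1+iM_2$ has a pole at $\alpha$. This proves ($*$).

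Now suppose that $\gamma(T)>\alpha/2-1$, and fix $x\in T$. Substitute $v=y\xi$ in (\ref{eq:Lam}) and differentiate to get $\partial_y\Lambda(y,x)=O(y^{1-b})$. Near $y$, consecutive values of $\sqrt n$ differ by $O(1/y)$, so between them $\Lambda$ varies by $O(y^{-b})$. Take $b>\alpha-2$. Lemma~\ref{lm:lead} then gives $\Lambda(y,x)=O(y^{2-\alpha-\delta})$ as $y\to\infty$, for some $\delta>0$. Also $|\Lambda(y,x)|\leq y^2$. Hence the left side of
\begin{equation} \label{eq:mellin}
 \pi\int_0^\infty\Lambda(y,x)\,y^{s-3}dy=M_1(s)\Sn_s(x)-M_2(s)\Cs_s(x)
\end{equation}
is regular. The identity holds for $0<\re s<\alpha$ by (\ref{eq:Lam}) and Fubini's theorem.

Suppose that no nonzero solution of (\ref{eq:herm}) with $s=\alpha$ vanishes on $T$. Then two of the vectors $(\Sn_\alpha(x),\Cs_\alpha(x))$, $x\in T$, are linearly independent. Solving the two corresponding equations (\ref{eq:mellin}) shows that $M_1$ and $M_2$ are regular, contrary to ($*$). So such a solution exists. For $T=\Rb$ this is impossible, which proves $\gamma(\Rb)=\alpha/2-1$.

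\smallskip
\emph{The case $\alpha=2$.} It suffices to show that $\gamma(\{x\})=0$ for each $x\neq0$. Put $W(y)=\Eb[X^2;|X|\geq y]$. No moment of order greater than $2$ is finite, so $y^{1/k}W(y)$ is unbounded for each $k\geq2$. This function is also upper semicontinuous. Choose $R_k\geq k^2$ at which it is at least $1$ and attains its maximum over $[0,R_k]$.

Put $y_k=\lfloor R_k/k\rfloor$, $n=y_k^2$ and $W_k=W(R_k)$. Then $R_k\leq2ky_k\leq2n$. Hence $(2n)^{-1/k}\leq W_k\to0$, and
\[
 1\leq W(\lambda y_k)/W_k\leq(2k/\lambda)^{1/k},\qquad 0<\lambda\leq k .
\]
The measures $m_k=W_k^{-1}\Eb[X^2;X/y_k\in\cdot\,]$ therefore satisfy
\begin{equation} \label{eq:mk}
 m_k(|u|\geq\lambda)\to1\quad(\lambda>0),\qquad \int_{|u|<\lambda}|u|\,m_k(du)\leq C\sqrt\lambda\quad(0<\lambda\leq1).
\end{equation}
Let $\kappa(z)=z^{-2}(e^{iz}-1-iz+z^2/2)$. Then $|\kappa(z)|\leq C\min(1,|z|)$, $\kappa(z)\to1/2$ as $|z|\to\infty$, and
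\[
 \Delta_n(v)=W_kv^2\int\kappa(vu)\,m_k(du)+O(v^4/n).
\]
By (\ref{eq:mk}), $\Delta_n(v)/W_k\to v^2/2$ as $k\to\infty$, and $|\Delta_n(v)|\leq CW_kv^2(1+v^2)$. Lemma~\ref{lm:lead} and (\ref{eq:Lam}) now give $D_n(x)/W_k\to\Sn_2(x)/(2\pi)=x\varphi(x)/2$. Since $W_k=n^{-o(1)}$, we get $\gamma(\{x\})=0$. $\blacksquare$

\medskip
\textit{Proof of Corollary~\ref{co:pair}:} Theorem~\ref{th:exact} shows that (iii) implies (ii). Since $\gamma(\Rb)$ is finite, (ii) implies (i). Under (i), subtracting the identities (\ref{eq:mellin}) at $t$ and $-t$ shows that $M_1(s)\Sn_s(t)$ is regular. By ($*$), $M_1$ is not regular, so $\Sn_\alpha(t)=0$. $\blacksquare$

\medskip
\textit{Proof of Corollary~\ref{co:triple}:} The Dirichlet problem for (\ref{eq:herm}) between $x_1$ and $x_2$ has countably many eigenvalues, all simple. Each eigenfunction extends to a solution on $\Rb$ with isolated zeros. If $x_3$ is none of these zeros, Theorem~\ref{th:rate} gives $\gamma(T)=\gamma(\Rb)<\infty$ for every non-normal law in the class. $\blacksquare$

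\section{Concluding Remarks} \label{sec:conclud}
Let the observations be $\theta+X_1,\ldots,\theta+X_n$, with $X$ as in Theorem~\ref{th:exact}, and let $\hat\theta_n$ be their mean. The only atom of $F_n$ lies to the right of $t$, so
\[
 \mathbb P\Big(|\hat\theta_n-\theta|\leq\frac{t}{\sqrt n}\Big)=2\Phi(t)-1\qquad\text{for all } n\geq1,
\]
and the two tail probabilities are equal. For the first law at the 95\% level the third moment is finite. At the 99\% level the interval is exact although the uniform error decreases only like a power of $n$ with exponent about $-0.22$.

Three questions remain open. First, we do not know whether the atom can be avoided; without it, Lemma~\ref{lm:pos} gives a smooth symmetric density with exponentially small errors at $\pm t$. Second, we have not treated even integers in $\Sigma(t)$, which occur only when $t$ is a zero of a Hermite polynomial. Third, we do not know which non-symmetric pairs of nonzero points admit exact non-normal laws. Lemma~\ref{lm:corr} applies to such pairs, but the free boundary argument uses the symmetry.

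\end{document}
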